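# Weight-Shared Random Quantum Circuits Escape Both Barren Plateaus and Classical Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** At random initialization, quantum neural networks tend to fail in one of two ways: the loss is exponentially concentrated (a barren plateau), or a classical computer can estimate it. Can a circuit in which every gate is random avoid both? For independent Haar-random gates, classical estimation to constant error is always possible. We show that weight sharing changes the answer. Our circuits are one-dimensional and convolutional, and consist only of copies of one Haar-random two-qubit gate and its inverse, so they have 15 parameters. The loss is a single-qubit expectation with variance at least 0.24, and estimating it within 0.49 on 51% of initializations is BQP-hard. With more shared gates, and assuming factoring is hard, the loss has no classical surrogate even after arbitrary quantum preprocessing. The proof rests on a compiler that is not told which gate it is using: one sequence of layers implements a given computation, up to a local change of basis, for 99% of all two-qubit gates at once. The overhead is polynomial but far from practical.

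## 1 Introduction

A quantum neural network is a parameterized circuit trained to optimize an expectation value. To be useful it needs a training signal, and it needs to do something a classical model cannot. These requirements pull against each other. Deep random circuits have *barren plateaus*: their losses and gradients concentrate exponentially [McClean et al., 2018]. Quantum convolutional networks avoid barren plateaus [Pesah et al., 2021], but their losses can be estimated classically at random initialization [Bermejo et al., 2024]. Cerezo et al. [2025] found this pattern throughout the literature, and asked whether a provable absence of barren plateaus implies classical simulability.

Two extremes are understood. If all gates are independent and Haar-random, a classical algorithm estimates the loss to any constant error on most initializations, whatever the layout and depth [Angrisani et al., 2025]. If the circuit may contain a fixed subroutine, such as Shor's algorithm, that initialization never touches, then there are counterexamples [Cerezo et al., 2025; Gil-Fuster et al., 2025]. This leaves circuits in which *every* gate is random but parameters are shared. That case matters because sharing parameters is a standard remedy for barren plateaus [Volkoff and Coles, 2021].

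We show that the implication fails in this case, even with a single shared gate. We draw one two-qubit gate $U$ from Haar measure. Each layer applies $U$ or $U^\dagger$ to every fourth bond of a line. The input is $|0^n\rangle$, and the loss is the expectation of $Z$ on the first qubit. For suitable orderings of the layers, this loss has constant variance, and even a very weak average-case classical estimate of it would give $\mathsf{BQP}=\mathsf{BPP}$. To our knowledge, this is the first average-case hardness result, at constant error, for a local observable in a circuit whose gates are all Haar-distributed.

**Oblivious compilation.** Almost every two-qubit gate is universal [Lloyd, 1995; Deutsch et al., 1995]. However, the sequence that implements a given computation depends on the gate, while an architecture must be fixed before its weights are drawn. Our main technical result exchanges the quantifiers: one polynomial-length sequence works for all but a $\delta$ fraction of gates. The difficulty is that there is no known gate to start from and no measurement to guide the process. The sequence has to calibrate itself using only products and inverses.

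The ordering of layers in our circuits is carefully designed. The result rules out a general simulation theorem for shared random gates. It does not show that an architecture in current use has a quantum advantage.

### 1.1 Related work

**Trainability and simulation.** The counterexamples of Cerezo et al. [2025] and Gil-Fuster et al. [2025] draw their hardness from fixed gates. Deshpande et al. [2024] use intermediate measurements to obtain models that have no barren plateau and are hard in the worst case. Li et al. [2026] return to the question of whether trainability is compatible with quantum advantage. Average-case hardness theorems for independent random gates, such as that of Bouland et al. [2019], concern output probabilities at exponentially small error.

**Weight sharing.** Volkoff and Coles [2021] obtain large gradients by correlating parameters, and Grant et al. [2019] initialize gates together with their inverses. For classical networks, Goel et al. [2022] share one filter both within and across layers, so that constantly many parameters support a general computation. We use the same combination.

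**Control of unknown gates.** Ensemble control compensates for unknown parameters using polynomial or Fourier approximation [Li and Khaneja, 2006; Pryor and Khaneja, 2006]. Known local gates can isolate a term of a Hamiltonian [Dodd et al., 2002] or refocus an unknown unitary [Sardharwalla et al., 2016]. These methods assume some trusted controls, and we use their ideas once we have built such controls. Bouland and Giurgica-Tiron [2021] give self-correcting sequences of approximate Pauli gates. Addressing single sites through global operations and a boundary goes back to Lloyd [1993] and Raussendorf [2005].

**Word maps.** Thom [2013] constructs nontrivial words that are close to the identity on all pairs of unitaries of a given dimension. We need words whose values are close to a prescribed universal gate set. Our argument uses infinitesimal rigidity in the sense of Weil [1964], and a continuous analogue of the functional completeness of finite nonabelian simple groups [Maurer and Rhodes, 1965].

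## 2 Preliminaries

Distances between circuits are measured in operator norm, up to a global phase. Errors in this distance add under products and tensor products.

### 2.1 Components of the network

**Convolutional layers.** There are $n$ qubits on a line, and bond $i$ joins qubits $i$ and $i+1$. The parameters are $k$ two-qubit gates $\Theta=(U_1,\dots,U_k)\in SU(4)^k$, called *filters*. A *layer* specifies a filter $j$, a sign, an orientation, and an offset $o\in\mathbb Z_4$. It applies $U_j^{\pm1}$ to every bond $i\equiv o \pmod 4$, with the qubits in the order $(i,i+1)$ or $(i+1,i)$ according to the orientation.

**Schedules.** A *schedule* $w$ consists of $n$ and a sequence of layers, and $w(\Theta)$ is the resulting unitary. There are no other gates. The loss is
$$L_w(\Theta)=\langle 0^n|\,w(\Theta)^\dagger Z_1\,w(\Theta)\,|0^n\rangle .$$

**Initialization and barren plateaus.** The filters are independent and Haar-random. A family of schedules has no barren plateau if $\operatorname{Var}L_w\ge 1/\mathrm{poly}(n)$. Partial derivatives are taken along $U_j\mapsto e^{-i\theta P/2}U_j$, for the 15 nonidentity two-qubit Paulis $P$. The Poincaré inequality on $SU(4)^k$ gives $\mathbb E\|\nabla L_w\|^2\ge c_0\operatorname{Var}L_w$ for an absolute constant $c_0>0$. It therefore suffices to bound the variance of the loss.

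### 2.2 Circuits and classical simulation

Ordinary quantum circuits are written over Clifford+$T$. We use the Solovay–Kitaev theorem [Dawson and Nielsen, 2006]: on a fixed number of qubits, a unitary with efficiently computable entries has an $\eta$-approximation over this gate set that can be found in time $\mathrm{polylog}(1/\eta)$.

**Definition 1** (Estimators and surrogates). A *$\gamma$-estimator* for a family of schedules is a randomized polynomial-time classical algorithm with the following guarantee. Given any $w$ in the family and a random $\Theta$, it outputs a number within $\frac12-\gamma$ of $L_w(\Theta)$ with probability at least $\frac12+\gamma$. A *$\gamma$-surrogate* is a family of polynomial-size Boolean circuits, one for each $w$, with the same guarantee.

Both receive $\Theta$ rounded to polynomially many bits. Such inputs can be sampled classically with exponentially small statistical error. A surrogate may depend arbitrarily on $w$, so it covers simulators that first collect polynomially many bits of data from a quantum computer, as allowed by Cerezo et al. [2025]. Our result on surrogates uses the following assumption.

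**Assumption 1.** There is a language in $\mathsf{BQP}$ with which every polynomial-size Boolean circuit family agrees on at most a $\frac12+o(1)$ fraction of the inputs of length $k$.

This holds under the standard assumption that polynomial-size circuits cannot factor products of two random primes of equal length. The bits of the least prime factor are computable in $\mathsf{BQP}$ [Shor, 1997]. They are then mildly hard on uniform inputs, since such products have inverse-polynomial density, and Yao's XOR lemma amplifies the hardness [Goldreich et al., 1995].

## 3 Oblivious compilation and loss landscapes

Replacing $U$ by $(V\otimes V)U(V\otimes V)^\dagger$ preserves Haar measure and conjugates every one-filter schedule by $V^{\otimes n}$. A compiler that does not know $U$ can therefore only work up to a change of basis.

Let $n=2m$ with $m\ge3$ odd, and call qubits $2j-1,2j$ *block* $j$. A *frame* is a unitary or antiunitary map $J$ on $\mathbb C^4$. An operator $W$ on $m$ blocks, *viewed in the frame $J$*, is $(J^{\otimes m})^{-1}WJ^{\otimes m}$. Viewing states and operators in a frame preserves products, distances and real expectation values.

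**Definition 2** (Oblivious compiler). Let $\Omega\subseteq SU(4)$, with a frame $J_U$ for each $U\in\Omega$. An *oblivious compiler for $\Omega$* is a deterministic algorithm that takes a circuit $V$ on $m$ blocks and $\varepsilon>0$, and outputs a one-filter schedule $w$ in time $\mathrm{poly}(m,|V|,1/\varepsilon)$. For every $U\in\Omega$, the unitary $w(U)$ viewed in the frame $J_U$ must be within $\varepsilon$ of $V$.

In the unknown frame, the input state and the observable are also unknown. Even so, an oblivious compiler gives control over the loss. Write
$$\varphi(U)=|\langle00|U|00\rangle|^2 .$$

**Definition 3** (Coin circuit). A *coin circuit* $\mathcal A$ is a quantum circuit with ancillas in $|0\rangle$, one output bit, and input wires labeled by filters. Each wire labeled $j$ receives an independent bit that equals 1 with probability $(1+\varphi(U_j))/2$. The acceptance probability is denoted $P_{\mathcal A}(\Theta)$.

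**Claim 1.** *Suppose $\Omega$ has an oblivious compiler. From a coin circuit $\mathcal A$ and $\varepsilon>0$, one can construct in time $\mathrm{poly}(|\mathcal A|,1/\varepsilon)$ a schedule $w$ such that*
$$|L_w(\Theta)-P_{\mathcal A}(\Theta)|\le\varepsilon\qquad\text{whenever }U_1\in\Omega .$$
*The same bound holds for the partial derivatives of $L_w-P_{\mathcal A}$ in $U_2,\dots,U_k$.*

The proof is in Appendix A.

## 4 Average-case hardness without barren plateaus

We now state the main result.

**Theorem 1.** *Fix $\gamma\in(0,\frac14)$.*

*(a) There is a family of one-filter schedules, all with $\operatorname{Var}L_w\ge\frac14-\gamma$, that has no $\gamma$-estimator unless $\mathsf{PromiseBQP}=\mathsf{PromiseBPP}$. In particular, an estimator would give $\mathsf{BQP}=\mathsf{BPP}$.*

*(b) Under Assumption 1, there are $k$-filter schedules $w_k$, constructible in time $\mathrm{poly}(k)$, that satisfy $\operatorname{Var}L_{w_k}\ge\frac14-\gamma$ for large $k$ and have no $\gamma$-surrogate.*

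**Remark.** The complexity assumption in (a) is necessary, because a quantum computer can estimate $L_w$. The number of filters in (b) must grow. For constant $k$, the loss is a polynomial of polynomial degree in constantly many variables, and a surrogate can store its coefficients.

Theorem 1 follows from Claim 1 and the next theorem, as shown in Appendix C.

**Theorem 2.** *For every $\delta>0$, there is a set $\Omega\subseteq SU(4)$ of Haar measure at least $1-\delta$ that has an oblivious compiler.*

### 4.1 Proof sketch for Theorem 2

Within one block we can apply $U$, its mirror image $U'=SUS$, where $S$ swaps the two qubits, and their inverses. Let $c=(c_1,\dots,c_r)$ list the two-qubit Clifford group modulo phases, together with $T\otimes I$. The central step produces these gates from $U$.

**Lemma 1** (Self-calibration). *For every $\delta>0$, there are an open set $\Omega_0$ of Haar measure at least $1-\delta$ and frames $J_U$, continuous on $\Omega_0$ up to phase, with the following property. Given $\eta>0$, one can compute in time $\mathrm{poly}(1/\eta)$ words $v_1,\dots,v_r$ such that $v_j(U,U')$ is within $\eta$ of $J_Uc_jJ_U^{-1}$, for all $j$ and all $U\in\Omega_0$.*

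The first two steps below prove this lemma, and the last two turn it into a compiler.

**Contraction.** Locally, the relations among Clifford+$T$ gates determine them up to a frame. If we hold approximate versions, the failure of each relation is itself a gate close to the identity, and it encodes the error. Multiplying by suitable conjugates of these gates halves the error, without our ever learning it.

**Capture.** Contraction only works near the correct gate set. For any bad tuple of gates, we find a word that repairs it while barely disturbing the correct tuples. This uses the simplicity of $PU(4)$. By compactness, finitely many repair words suffice. Applying them in random order, with contraction in between, captures most values of $U$. One fixed order then does so too.

**Coupling.** The gate joining two blocks is still unknown. Calibrated block gates extract from it a Pauli interaction of unknown strength $p$. A Fourier series replaces $p$ by its sign, and conjugating one such interaction by another squares the sign away.

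**Addressing.** Layers act along the whole line. Comparing two translation-invariant operations that differ only at the boundary gives a gate on the first block. Conjugation moves that gate anywhere.

Appendix B gives the complete proof.

## 5 Discussion

**Gradients at typical points.** To make the variance and the tolerated error large, Theorem 1 uses losses that are nearly Boolean. Claim 1 also gives smooth examples. Let $\mathcal A$ solve a $\mathsf{BQP}$ instance and, depending on the answer, output either one coin of $U_2$ or its negation. For $U_1\in\Omega$, the loss and its gradient in $U_2$ are then as close as we like to those of
$$\tfrac12\pm\tfrac12\varphi(U_2).$$
This is the fidelity objective of a single gate, which has no spurious local optima. Its gradient has constant norm at a typical initialization, and the direction of that gradient reveals the answer to the instance.

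**The role of independence.** Take one of our circuits and resample each gate independently. The layout and the marginal distribution of every gate stay the same, but the algorithm of Angrisani et al. [2025] now applies. The hardness is thus due to the sharing. Any extension of their guarantee to correlated parameters must restrict the pattern of correlations, unless $\mathsf{BQP}=\mathsf{BPP}$.

## 6 Conclusion

A convolutional quantum network built from one shared Haar-random gate can have constant loss variance and still be as hard to simulate, on average, as a general quantum computer. Several refinements remain open. Can inverses be avoided? Does the result hold for stride two, the usual brickwork pattern? Can a schedule with a short period be hard at most initializations?

**Limitations.** The compiler's constants come from compactness, and its polynomial overhead is very large. The circuits are noiseless. Our results concern the loss landscape and its classical simulation, and do not establish an advantage on a natural learning task.

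## A Proof of Claim 1

Fix $U_1\in\Omega$ and view everything in the frame $J=J_{U_1}$. Each block starts in the state $\psi=J^{-1}|00\rangle$. The observable is $\tilde Z=J^{-1}(Z\otimes I)J$ on block 1, and it satisfies
$$\operatorname{tr}\tilde Z=0,\qquad \tilde Z\psi=\psi. \tag{1}$$

We describe a procedure made of known circuits and individual layers. Block 1 is reserved for the output. A *fresh* block is any other block that has not yet been used. We take $m$ odd and large enough that fresh blocks never run out; $m=O(|\mathcal A|)$ suffices.

1. **Read the filters.** For each input wire labeled $j$, apply the layer $U_j$ at offset 1, which acts inside every odd block. Swap a fresh odd block with a fresh even block, then apply the inverse layer. The even block now holds $\psi_j=J^{-1}U_j|00\rangle$, and $|\langle\psi|\psi_j\rangle|^2=\varphi(U_j)$. Discard the odd block. All other blocks are unchanged.

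2. **Make clean qubits.** Three fresh blocks are in the state $\psi^{\otimes3}$. This lies in the symmetric subspace of $(\mathbb C^4)^{\otimes3}$, which has dimension $20\le32$. A fixed six-qubit unitary with algebraic entries maps that subspace into $|0\rangle\otimes\mathbb C^{32}$, as in the compression of Plesch and Bužek [2010]. Each use yields one qubit in the state $|0\rangle$, whatever $\psi$ is.

3. **Make coins.** Apply the swap test [Buhrman et al., 2001] to each $\psi_j$ and a fresh $\psi$, and negate the control qubit. The control has a diagonal reduced state and equals 1 with probability $(1+\varphi(U_j))/2$. Different tests use disjoint registers, so these bits are independent.

4. **Write the answer.** Run $\mathcal A$ and prepare two Bell pairs. Controlled on the output of $\mathcal A$ being 0, swap the two qubits of block 1 with one half of each pair.

Block 1 ends in the state $P_{\mathcal A}|\psi\rangle\langle\psi|+(1-P_{\mathcal A})I/4$. By (1), the expectation of $\tilde Z$ is $P_{\mathcal A}$.

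The known circuits above do not depend on $\Theta$ or $J$. Approximate the six-qubit unitary by Solovay–Kitaev, and replace each known circuit by its compiled schedule, with total error at most $\varepsilon'/2$. Then $|L_w-P_{\mathcal A}|\le\varepsilon'$ for all $U_1\in\Omega$ and all $U_2,\dots,U_k$.

For the derivatives, let $\mathcal A$ have $t$ input wires and fix $j\ge2$. The compiled schedules use only $U_1$, so at most $(m+1)t$ gates depend on $U_j$, regardless of $\varepsilon'$. Along $U_j\mapsto e^{-i\theta P/2}U_j$, the difference $L_w-P_{\mathcal A}$ is therefore a trigonometric polynomial of degree at most $(m+1)t$, bounded by $\varepsilon'$. By Bernstein's inequality, its derivative is at most $(m+1)t\varepsilon'$ in absolute value. Take $\varepsilon'=\varepsilon/((m+1)t+1)$. ∎

## B Proof of Theorem 2

**Organization.** Section B.1 collects facts about the group of gates. Sections B.2 and B.3 prove Lemma 1. Section B.4 couples two blocks, and Section B.5 passes to convolutional layers. Throughout, $\delta$ is fixed, so finite objects that depend only on $\delta$ can be built into the compiler.

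### B.1 The group of gates

Phases play no role, so we work in $G=PU(4)$, with Lie algebra $\mathfrak g=\mathfrak{su}(4)$. Give $G$ the bi-invariant Riemannian metric of the trace inner product, and give $G^r$ the product metric. Up to constants, the metric on $G$ agrees with operator-norm distance modulo phase. We use the following standard facts.

- The only closed normal subgroups of $G$ are $\{1\}$ and $G$. Hence a continuous endomorphism of $G$ is trivial or injective, and in the second case it is an automorphism by dimension.
- The group $\operatorname{Aut}G$ of continuous automorphisms is compact and acts by isometries. Its elements are the maps $a\mapsto JaJ^{-1}$, with $J$ a frame.
- The maps $\operatorname{ad}_A$, for $A\in\mathfrak g$, generate $\operatorname{End}(\mathfrak g)$ as an associative real algebra. This follows from Burnside's theorem, since the complexification of $\mathfrak g$ is simple.
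- The tuple $c$ generates a dense subgroup of $G$.

A *word map* is a map between powers of $G$ in which each output is a fixed product of inputs and their inverses. Word maps commute with automorphisms. The set of calibrated tuples is the compact set
$$\mathcal C=\{\alpha(c):\alpha\in\operatorname{Aut}G\}\subset G^r .$$
Since $c$ generates a dense subgroup, $\alpha\mapsto\alpha(c)$ is a homeomorphism onto $\mathcal C$.

The eigenvalues of a gate cut the unit circle into arcs. Let $\mathcal O\subset G$ be the set of gates with a unique longest arc. This set is open and invariant under $\operatorname{Aut}G$. It carries a continuous logarithm with values in $\mathfrak g$: place the branch cut in the middle of the longest arc and take the traceless part.

Call $U$ *generic* if $U\in\mathcal O$ and $U,U'$ generate a dense subgroup of $G$. The following is a form of the universality of almost every gate; we include a short proof.

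**Lemma 2.** *Almost every $U$ is generic.*

*Proof.* Almost surely $U\in\mathcal O$, and the powers of $U$ are dense in the maximal torus of gates diagonal in its eigenbasis $u_1,\dots,u_4$. Let $\mathfrak h$ be the Lie algebra of the closed group generated by $U$ and $U'$. Modulo scalars, $\mathfrak h$ contains the Lie algebra of that torus and the matrix $iS|u_1\rangle\langle u_1|S$.

The $(j,1)$ entry of this matrix is $i\langle u_j|S|u_1\rangle\langle u_1|S|u_1\rangle$. It is almost surely nonzero, because the eigenbasis is Haar-distributed. The root planes are pairwise inequivalent irreducible representations of the torus, so $\mathfrak h$ contains the root plane of each pair $(j,1)$, $j=2,3,4$. These generate $\mathfrak g$. ∎

### B.2 Contraction

**Lemma 3.** *There are $\rho>0$ and a word map $\Psi:G^r\to G^r$, fixing $\mathcal C$ pointwise, such that*
$$\operatorname{dist}(\Psi(s),\mathcal C)\le\tfrac12\operatorname{dist}(s,\mathcal C)\qquad\text{for all } s\in N:=\{s:\operatorname{dist}(s,\mathcal C)<\rho\}.$$
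*Moreover, on $N$ the iterates $\Psi^\ell$ converge uniformly, with error $O(2^{-\ell})$, to a continuous map $N\to\mathcal C$.*

*Proof.* Index the coordinates of $s$ by the gates in $c$, writing $T$ for $T\otimes I$. For a Pauli $P$, the gate $Q=TPT^{-1}$ is Clifford. Consider the words
$$s_as_bs_{ab}^{-1}\quad(a,b\text{ Clifford}),\qquad s_Ts_Ps_T^{-1}s_Q^{-1}\quad(P\text{ Pauli}).$$
Call them $R_1,\dots,R_q$. They equal 1 on $\mathcal C$. For $s=e^zc:=(e^{z_j}c_j)_j$, we have $R(s)=\exp(Dz+O(|z|^2))$, where the linear map $D:\mathfrak g^r\to\mathfrak g^q$ has components
$$z_a+\operatorname{Ad}_az_b-z_{ab},\qquad z_T+\operatorname{Ad}_Tz_P-\operatorname{Ad}_Qz_T-z_Q. \tag{2}$$

*The kernel of $D$.* The tangent space at $c$ to its conjugation orbit is
$$\mathcal Z=\{(A-\operatorname{Ad}_{c_j}A)_j:A\in\mathfrak g\}.$$
The words $R_i$ are constant on the orbit, so $\mathcal Z\subseteq\ker D$.

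Conversely, let $Dz=0$. Averaging the first expression in (2) over $b$ gives $z_a=A-\operatorname{Ad}_aA$, where $A$ is the mean of the $z_b$. After subtracting an element of $\mathcal Z$, we may thus assume that $z_a=0$ for all Clifford $a$. The second expression then says that $z_T$ commutes with every $TPT^{-1}$. These span all $4\times4$ matrices, and $z_T$ is traceless, so $z_T=0$. Hence $\ker D=\mathcal Z$, and there is a linear map $M:\mathfrak g^q\to\mathfrak g^r$ with $MDz=-z$ for all $z\perp\mathcal Z$.

*Realizing $M$ by words.* Consider the integer combinations of the maps $\operatorname{Ad}_{v(c)}$, where $v$ ranges over words. Their closure is a ring containing $\operatorname{Ad}_g$ for every $g\in G$. It therefore contains
$$\operatorname{ad}_A=\lim_{\nu\to\infty}\nu(\operatorname{Ad}_{\exp(A/\nu)}-I)$$
for every $A$. These maps form a real vector space, so the ring they generate is all of $\operatorname{End}(\mathfrak g)$.

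We can thus choose $M'$, all of whose blocks are such integer combinations, with $\|(M'-M)D\|\le\frac14$. For each term $\nu\operatorname{Ad}_{v(c)}$ in block $(j,i)$ of $M'$, form the word $v(s)R_i(s)^\nu v(s)^{-1}$. Let $\Psi_j(s)$ be the product of all these words for row $j$, multiplied on the right by $s_j$. Then $\Psi$ fixes $\mathcal C$ pointwise, and
$$\Psi(e^zc)=\exp\big(z+M'Dz+O(|z|^2)\big)\,c. \tag{3}$$

*Contraction.* Let $s$ be near $\mathcal C$. By applying an automorphism, we may assume that $c$ is a nearest point of $\mathcal C$. Then $s=e^zc$ with $|z|=\operatorname{dist}(s,\mathcal C)$. Also $z\perp\mathcal Z$, because a shortest geodesic to the orbit meets it orthogonally. By (3), $\Psi(s)$ is within $|z|/4+O(|z|^2)$ of $c$. This is at most $|z|/2$ when $\rho$ is small.

Finally, $\Psi$ is Lipschitz and fixes $\mathcal C$, so it moves $s$ by $O(\operatorname{dist}(s,\mathcal C))$. Summing a geometric series gives the convergence statement. ∎

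### B.3 Capture

The relations above cannot detect every bad tuple: for example, $(1,\dots,1)$ satisfies all of them. The next lemma will let us escape from that tuple.

**Lemma 4.** *Let $\Gamma$ be the uniform closure of the group of functions $G\to G$ generated, under pointwise multiplication, by $g\mapsto a$ and $g\mapsto gag^{-1}$ for $a\in G$. Then $e^H\in\Gamma$ for every continuous $H:G\to\mathfrak g$.*

*Proof.* Let $\mathfrak L$ be the set of continuous $H$ such that $e^{tH}\in\Gamma$ for all real $t$. The Lie product and commutator formulas converge uniformly on bounded sets, so $\mathfrak L$ is a closed Lie algebra. It contains the constants and the functions $g\mapsto\operatorname{Ad}_gA$.

Since $\mathfrak L$ is stable under brackets with constants, it is stable under $\operatorname{End}(\mathfrak g)$. Hence $\mathfrak L=\mathcal F\otimes\mathfrak g$ for a closed space $\mathcal F$ of real continuous functions. The identity $[fA,f'B]=ff'[A,B]$ shows that $\mathcal F$ is an algebra. It contains the constants and the matrix entries of $\operatorname{Ad}_g$, which separate the points of $G$. By the Stone–Weierstrass theorem, $\mathcal F=C(G)$. ∎

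We now consider words in the letters $U,U',s_1,\dots,s_r$, regarded as functions of $(U,s)$.

**Lemma 5** (Repair). *Let $K$ be a compact set of generic gates. For each $(U_0,s_0)\in K\times G^r$, there is an $r$-tuple of words $\Phi$ with $\Phi(U_0,s_0)\in N$ and $\Phi(K\times\mathcal C)\subseteq N$.*

*Proof.* If $s_0\in\mathcal C$, take $\Phi(U,s)=s$. Assume from now on that $s_0\notin\mathcal C$.

Call a sequence of words *null* if it tends to 1 uniformly on $K\times\mathcal C$. Let $\Lambda\subseteq G$ be the set of all limits of null sequences evaluated at $(U_0,s_0)$. It is a subgroup, and it is closed by a diagonal argument. Conjugating a null sequence by the letter $U$ or $U'$ gives a null sequence. So $U_0$ and $U_0'$ normalize $\Lambda$. As they generate a dense subgroup, $\Lambda$ is normal, and therefore equals $\{1\}$ or $G$.

Suppose $\Lambda=\{1\}$. By compactness of $G$, every null sequence then tends to 1 at $(U_0,s_0)$. We derive a contradiction in two steps.

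First, a sequence of words $v_\ell$ in $s$ alone is null exactly when $v_\ell(c)\to1$, since automorphisms are isometries. So $v(c)\mapsto v(s_0)$ is a well-defined homomorphism on a dense subgroup of $G$, and it is continuous at the identity. It extends to a continuous endomorphism of $G$ taking $c$ to $s_0$. This is not an automorphism, because $s_0\notin\mathcal C$. It is therefore trivial, and $s_0=(1,\dots,1)$.

Second, the set $K^*=\{\alpha(U):\alpha\in\operatorname{Aut}G,\ U\in K\}$ is a compact subset of $\mathcal O$. By Tietze's theorem, the logarithm on $K^*$ extends to a continuous map $G\to\mathfrak g$. Apply Lemma 4 to this map, and approximate each constant $a$ that appears by a word in $c$. This gives words $v_\ell(g,s)$ such that
$$v_\ell(g,c)\to g\ \text{ uniformly on }K^*,\qquad v_\ell(g,(1,\dots,1))=1 .$$
The second property holds because $v_\ell$ is a product of words in $s$ and their conjugates by $g$. Now
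$$v_\ell(U,\alpha(c))=\alpha\big(v_\ell(\alpha^{-1}(U),c)\big)\to U$$
uniformly over $U\in K$ and $\alpha\in\operatorname{Aut}G$. So the sequence $U^{-1}v_\ell(U,s)$ is null. Its value at $(U_0,s_0)$ is always $U_0^{-1}\ne1$, a contradiction.

Hence $\Lambda=G$. For each $j$, choose a null sequence $(v_{j,\ell})_\ell$ that tends to $c_js_{0,j}^{-1}$ at $(U_0,s_0)$. For large $\ell$, the words $\Phi_j=v_{j,\ell}\,s_j$ have both required properties. ∎

**Proof of Lemma 1.** By Lemma 2 and inner regularity, there is a compact set $K$ of generic gates with measure at least $1-\delta/2$. The set $N$ is open and $K\times G^r$ is compact. Lemma 5 therefore gives finitely many tuples of words $\Phi^{(1)},\dots,\Phi^{(B)}$ such that:

- every point of $K\times G^r$ is sent into $N$ by at least one of them;
- each of them sends $K\times\mathcal C$ into $N$.

By compactness again, each sends $K\times N'$ into $N$, for some neighborhood $N'$ of $\mathcal C$. Using Lemma 3, choose $\ell_0$ with $\Psi^{\ell_0}(N)\subseteq N'$.

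Fix $U\in K$. Start from $s=(1,\dots,1)$ and repeat the update
$$s\leftarrow\Phi^{(I)}\big(U,\Psi^{\ell_0}(s)\big),$$
each time with a fresh uniform index $I\in\{1,\dots,B\}$. Every update lands in $N$ with probability at least $1/B$. Once $s$ is in $N$, it stays there. After $\lceil B\ln(2/\delta)\rceil$ updates, $s\in N$ with probability at least $1-\delta/2$.

By Fubini's theorem, some fixed sequence of indices succeeds on a set of gates of measure at least $1-\delta$. It defines a tuple of words $\sigma(U,U')$. Let $\Omega_0$ be the open set on which $\sigma(U,U')\in N$.

For $U\in\Omega_0$, Lemma 3 shows that $\Psi^\ell(\sigma(U,U'))$ is within $O(2^{-\ell})$ of $J_UcJ_U^{-1}$. Here the frame $J_U$ is independent of $\ell$ and continuous in $U$ up to phase. Each application of $\Psi$ multiplies word length by at most a constant. Taking $\ell=\log_2(1/\eta)+O(1)$ gives words of length $\mathrm{poly}(1/\eta)$, computed by repeated substitution. ∎

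### B.4 Coupling two blocks

Consider two adjacent blocks, with qubits $1,2$ and $3,4$. A *three-bond word* is a product of the gates $U^{\pm1}$ and $U'^{\pm1}$ placed on their three bonds.

**Lemma 6.** *For every $\delta>0$, there is a set $\Omega$ of measure at least $1-\delta$ on which the approximation of Lemma 1 holds, along with the following. Given $\eta>0$, one can compute in time $\mathrm{poly}(1/\eta)$ a three-bond word that, viewed in the frame $J_U$, is within $\eta$ of $e^{i\pi Z_2Z_3/4}$ for every $U\in\Omega$.*

*Proof.* Apply Lemma 1 with $\delta/2$, and view everything in the frame $J_U$. For now, treat known gates inside a block as exact. Let $\tilde U$ be the gate $U$ on the middle bond, viewed in this frame. It is an unknown four-qubit unitary.

We will use the Trotter bound for Hermitian $H_j$:
$$\Big\|e^{i\sum_jH_j}-\Big(\prod_je^{iH_j/u}\Big)^u\Big\|\le\frac{(\sum_j\|H_j\|)^2}{u}. \tag{4}$$

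*Step 1: a nonzero coefficient.* A *bridge Pauli* is a signed tensor product of a nonidentity Pauli on each block. For each nonidentity block Pauli $A$ and each bridge Pauli $P$ with positive sign, let
$$q_{A,P}(U)=\tfrac1{16}\operatorname{tr}\big(P\,\tilde U(A\otimes I)\tilde U^\dagger\big)\in[-1,1].$$
The vector $q(U)$ is continuous on $\Omega_0$. We claim that it is almost surely nonzero.

Frames preserve the decomposition of each block's operators into scalar and traceless parts. So if $q(U)=0$, then in the original basis too, conjugating a left-block operator by the middle gate would produce no bridge component. In particular, the coefficient of $Z\otimes Z$ in $U(Z\otimes I)U^\dagger$ would vanish. This coefficient is real-analytic in $U$ and equals 1 at a CNOT gate. It therefore vanishes only on a null set, proving the claim.

By Fubini's theorem, almost every vector $\lambda$ with $\|\lambda\|_1<1$ satisfies $\lambda\cdot q(U)\ne0$ for almost every $U\in\Omega_0$. Choose one, then a small rational $\tau\in(0,1)$, and then perturb $\lambda$ to be rational. In this way we arrange that
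$$p=\lambda\cdot q(U)\quad\text{satisfies}\quad\tau\le|p|\le1$$
on a set $\Omega\subseteq\Omega_0$ of measure at least $1-\delta$.

*Step 2: interactions of strength $p$.* Let $\chi(Q,P)=\pm1$ according to whether the Paulis $Q$ and $P$ commute or anticommute. Summing over the 256 four-qubit Paulis gives
$$\frac1{256}\sum_Q\chi(Q,P)\,QHQ=\frac{\operatorname{tr}(PH)}{16}\,P .$$
Products of block Cliffords act transitively on the bridge Paulis. Hence, for every bridge Pauli $P$,
$$pP=\sum_jr_j\,C_j\tilde U(A_j\otimes I)\tilde U^\dagger C_j^\dagger .$$
The sum has constantly many terms. The rationals $r_j$, the block Paulis $A_j$ and the products of block Cliffords $C_j$ do not depend on $U$. Each term can be exponentiated exactly using block gates, $\tilde U$ and $\tilde U^\dagger$. By (4), for rational $t$ we can implement $e^{itpP}$ to error $\eta$ with $O(1+t^2/\eta)$ gates.

*Step 3: removing the magnitude of $p$.* Given a bridge Pauli $P$, choose a Pauli $A$ on the left block that anticommutes with it. Then $Q=-iPA$ is a bridge Pauli that anticommutes with $A$, and
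$$e^{i\theta Q/2}Ae^{-i\theta Q/2}=\cos\theta\,A+\sin\theta\,P .$$
Consequently,
$$\sin(\nu p)\,P=\tfrac12e^{i\nu pQ/2}Ae^{-i\nu pQ/2}-\tfrac12e^{-i\nu pQ/2}Ae^{i\nu pQ/2}. \tag{5}$$

The Fejér mean of the square wave $\frac\pi4\operatorname{sgn}x$ on $(-\pi,\pi)$ is
$$f_h(x)=\sum_{\substack{1\le\nu<h\\ \nu\text{ odd}}}\Big(1-\frac\nu h\Big)\frac{\sin\nu x}{\nu}.$$
The Fejér kernel is at most $\pi^2/(hx^2)$ on that interval, and the square wave is constant within distance $\tau$ of $p$. It follows that $|f_h(p)-\frac\pi4\operatorname{sgn}p|\le5/(h\tau)$. Take $h=\lceil5/(\tau\eta)\rceil$.

By (5), $f_h(p)P$ is a sum of at most $h$ terms, each of norm at most 1. The exponential of each term is a known block gate conjugated by a gate from Step 2. Apply (4) with $u=\lceil h^2/\eta\rceil$, and implement each gate from Step 2 to error $\eta/(2hu)$. With $\mathrm{poly}(1/\eta)$ gates and error at most $3\eta$, we obtain
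$$E_P=e^{i\zeta\pi P/4},\qquad\zeta=\operatorname{sgn}p .$$

*Step 4: removing the sign.* The bridge Paulis $P_1=X_2Z_3$ and $P_2=Z_2Z_4$ anticommute, so $E_{P_1}P_2E_{P_1}^{-1}=i\zeta P_1P_2=\zeta\,Y_2Z_3Z_4$. Since $\zeta^2=1$,
$$E_{P_1}E_{P_2}E_{P_1}^{-1}=e^{i\pi Y_2Z_3Z_4/4}.$$
Conjugating by block Cliffords turns this into $e^{i\pi Z_2Z_3/4}$.

The construction uses $\mathrm{poly}(1/\eta)$ known block gates. Approximate each by a word in $c$ using Solovay–Kitaev, and replace each letter using Lemma 1. Inverse-polynomial accuracy suffices at both stages to add at most $\eta$ to the total error. Rescaling $\eta$ completes the proof. ∎

### B.5 Addressing with convolutional layers

Fix $U\in\Omega$ and view everything in the frame $J_U$. The gate of Lemma 6 equals a CNOT up to single-qubit Cliffords. So three-bond words also approximate a CNOT across the middle bond and the swap of two blocks.

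Replace each letter of such a word by a layer, as follows. Bonds at offset 1 lie inside the odd blocks, and bonds at offset 3 lie inside the even blocks. Recall that $m$ is odd.

- A word for a block gate $a$, run at offset 1 or 3, applies $a$ to all odd blocks or to all even blocks. Call these operations $a^{\rm odd}$ and $a^{\rm even}$.
- A three-bond word run at offsets $(1,2,3)$ acts in parallel on the block pairs $(1,2),\dots,(m-2,m-1)$. It also applies some unitary to block $m$ alone.
- The same word run at offsets $(3,0,1)$ acts in parallel on the block pairs $(2,3),\dots,(m-1,m)$. It also applies some unitary to block 1 alone.

If the word has error $\eta$, the parallel operation has error at most $m\eta$. Reversing a schedule and flipping its signs gives its exact inverse. We describe the ideal operations first.

Let $\Sigma_1$ and $\Sigma_2$ be the parallel block swaps for the two pairings. The conjugate $\Sigma_2(a^{-1})^{\rm even}\Sigma_2^{-1}$ applies $a^{-1}$ to blocks $3,5,\dots,m$. The extra unitary on block 1 cancels against its inverse. Therefore
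$$a^{\rm odd}\,\Sigma_2\,(a^{-1})^{\rm even}\,\Sigma_2^{-1}$$
applies $a$ to block 1 and does nothing else.

Conjugating successively by $\Sigma_1,\Sigma_2,\Sigma_1,\dots$ moves this gate to blocks $2,3,4,\dots$. Each conjugation uses the pairing that contains the current block and the next one, and its action on all other blocks cancels. Thus a block gate at any position costs $O(m)$ parallel operations.

To couple blocks $j$ and $j+1$, conjugate the block gate $e^{i\pi Z_{2j}/4}$ by the parallel CNOT that has control $2j+1$ and target $2j$ on this pair. The result is $e^{i\pi Z_{2j}Z_{2j+1}/4}$ on that bond alone.

We now have every nearest-neighbor Clifford+$T$ gate. After routing with swaps, a circuit $V$ needs $O(m|V|)$ such gates, and so $O(m^2|V|)$ parallel operations. The total error is $O(m^3|V|\eta)$. Choosing $\eta$ to be a small constant multiple of $\varepsilon/(m^3|V|)$ proves Theorem 2. ∎

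## C Proof of Theorem 1

For Haar-random $U$, we have $\Pr[\varphi(U)>x]=(1-x)^3$ on $[0,1]$. So $\varphi(U)$ has density at most 3 and median $x_0=1-2^{-1/3}$. The bits $b_j=\mathbf 1[\varphi(U_j)>x_0]$ form a uniformly random string $b(\Theta)\in\{0,1\}^k$. Set $\delta=(\gamma/4)^2$.

**Realizing a Boolean function.** Suppose a quantum circuit computes $f:\{0,1\}^k\to\{0,1\}$ with error at most $1/3$. Build a coin circuit $\mathcal A$ that takes $O(k^2\delta^{-2}\log(k/\delta))$ coins from each filter. It estimates each $b_j$ by comparing the frequency of ones with $(1+x_0)/2$. It then computes $f$ on the estimated string, with error reduced to $\delta/4$.

With probability at least $1-\delta/2$ over $\Theta$, every filter satisfies $|\varphi(U_j)-x_0|\ge\delta/(12k)$. For such $\Theta$, Hoeffding's inequality shows that the estimated string equals $b(\Theta)$ with probability at least $1-\delta/4$. Hence $|P_{\mathcal A}(\Theta)-f(b(\Theta))|\le\delta/2$.

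Apply Theorem 2 with $\delta/2$, and Claim 1 with $\varepsilon=\delta/2$. In polynomial time we obtain a schedule $w$ with
$$\Pr_\Theta\big[\,|L_w(\Theta)-f(b(\Theta))|\le\delta\,\big]\ge1-\delta. \tag{6}$$

This has two consequences. First, since $|L_w|\le1$, we have $\|L_w-f\circ b\|_2\le3\sqrt\delta$. The standard deviation of $f\circ b$ is at most $\frac12$, so
$$\operatorname{Var}L_w\ge\operatorname{Var}(f\circ b)-3\sqrt\delta=\operatorname{Var}(f\circ b)-\tfrac34\gamma. \tag{7}$$
Second, thresholding the output of a $\gamma$-estimator or $\gamma$-surrogate at $\frac12$ returns $f(b(\Theta))$ with probability at least $\frac12+\gamma-\delta$. Allowing for the finite-precision sampling of $\Theta$ and $b(\Theta)$, this probability is still at least $\frac12+\frac\gamma2$.

**Part (a).** Take an instance of a $\mathsf{PromiseBQP}$-complete problem, with answer $y\in\{0,1\}$. Apply the construction with $k=1$ and $f(b)=b\oplus y$. A bounded-error quantum circuit for $f$ can be written down without knowing $y$. Let the family consist of the schedules obtained from all instances that satisfy the promise.

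The function $f$ is balanced, so (7) gives $\operatorname{Var}L_w\ge\frac14-\gamma$. Given a $\gamma$-estimator, sample $U$, threshold the estimate, and add $b(U)$ modulo 2. The result equals $y$ with probability at least $\frac12+\frac\gamma2$. A majority over constantly many independent trials puts the problem in $\mathsf{PromiseBPP}$.

**Part (b).** Let $f$ be the length-$k$ slice of the language in Assumption 1, and let $w_k$ be the resulting schedule. Applied to constant circuits, the assumption gives $\operatorname{Var}(f\circ b)=\frac14-o(1)$. By (7), $\operatorname{Var}L_{w_k}\ge\frac14-\gamma$ for large $k$.

Suppose there were a $\gamma$-surrogate. Given $x\in\{0,1\}^k$, sample each $U_j$ conditioned on $b_j=x_j$ by rejection, stopping after $k$ attempts per filter. For uniform $x$, the resulting $\Theta$ is Haar-distributed up to exponentially small error. Thresholding the surrogate therefore computes $f(x)$ with probability at least $\frac12+\frac\gamma2-o(1)$. Fixing the random bits gives polynomial-size Boolean circuits with the same agreement, contradicting Assumption 1. ∎
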